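# Packet Loss in Beacon-Less IEEE 802.15.4 Trees: A Resistance Law and Its Consequences for Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much traffic a tree network running beacon-less CSMA/CA can carry within a small loss target. No decoupling approximation is made, and the constants do not depend on the size of the network. The tree and the carrier sense graph are arbitrary, subject to a degree bound, and queues and hidden nodes are included. Sources are Poisson and links are free of noise. Two modes are covered: the standard's backoffs without retransmissions, and exponential backoffs with any finite retry limit. The loss is governed by a quadratic form whose coefficients involve only two packets at a time. In particular, a link at depth $k$ acts as a resistance of order $k^{-1/2}$. We apply this to $n$ sources on a planar grid. Four minimum-hop trees, with identical hop counts, support total rates of order $1$, $1/\log n$, $n^{-1/12}$ and $n^{-1/4}$. The first is explicit and order-optimal. The other three result from random tie-breaking rules, and their orders hold in probability.

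## I. Introduction

A node running the beacon-less CSMA/CA of IEEE 802.15.4 [1] discards a packet after a fixed number of failures. Srivastava and Kumar [2] found that in multi-hop trees these discards become unacceptable before the delay does. A designer therefore needs to know what traffic a given tree can carry at a given loss, and which tree to build.

The exact process couples all queues and backoff states, and service rates are not monotone in the other queues. The usual approach treats the nodes as independent, solves a fixed point equation, and multiplies per-hop success probabilities along each route. Bhattacharya and Kumar [6] derived from such equations, without hidden nodes, a design rule that favours any minimum-hop tree. However, two packets that meet on a route tend to meet again, and two that are far apart tend to stay apart. Per-hop averages do not record this. Table I summarises the closest work.

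**Table I. Earlier analyses of loss and throughput in multi-hop networks.**

| Authors | Scenario and limitations | Approach |
|---|---|---|
| Srivastava et al. [2], [3]; Di Marco et al. [4]; Meier and Turau [5] | 802.15.4 with hidden nodes; no error bound | decoupled node models joined by a fixed point |
| Bhattacharya and Kumar [6] | 802.15.4 trees; no hidden nodes; approximate | inner bound in terms of the rate-weighted hop count |
| Duarte-Melo and Liu [7] | many-to-one traffic; scheduled access; no discards | the sink is the bottleneck |
| Mhatre et al. [8] | scheduled access; random link errors | accumulation of per-hop errors |
| Jelenković et al. [9]; Momčilović and Squillante [10] | losses from finite buffers; a single line in [10] | throughput scaling with size and buffer space |

### Our Contribution

All results hold under (S1)–(S5) of Section III, in either mode of Section II.

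1. Theorem 1 bounds each source's loss probability from above, and the total loss rate from below, through the same two-packet coefficients. Corollary 1 then gives, up to constants, the largest total rate that any set of nodes at least two hops from the sink can send at a small loss.
2. Theorem 2 gives bounds that can be read off the tree. The lower bound is in terms of the voltages in a resistor network.
3. Theorem 3 shows that, on a planar grid, the way ties between minimum-hop routes are broken changes the supportable rate polynomially.

The main step is Lemma 2, which charges every deviation from a lone packet's behaviour to a nearby loss. Since a packet is lost only once, this controls interactions of all orders.

Square-root laws on a single line are familiar from finite-buffer networks [10] and coalescing random walks [11]. The use of energy and resistance on trees follows Lyons [12] and Nash-Williams [13]. The exponent $1/12$ relies on geodesic estimates from [15], [16].

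Section II specifies the protocol. Section III treats general trees, Section IV treats the plane, and Section V concludes.

## II. Unslotted CSMA/CA and the Two Modes Considered

Time is measured in symbols. A node serves its packets one at a time, in order of arrival. A *service* consists of at most $K$ *attempts*, and an attempt of at most five stages. A stage is a random backoff followed by a clear channel assessment (CCA) of 8 symbols. Backoffs are independent and are never frozen.

A failed CCA leads to the next stage, and the fifth failure discards the packet. If a CCA that begins at time $s$ succeeds, the node turns its radio around and sends a *frame* during $[s+20,\,s+20+T)$. If the frame is received, the packet joins the next node when the frame ends. Otherwise a new attempt begins or, after the $K$th attempt, the packet is discarded. With acknowledgements, $T$ includes the ACK exchange, as in [2].

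- **(M1) Standard backoffs, no retransmission.** Here $K=1$. A backoff is 20 times a uniform integer in $\{0,\dots,W-1\}$, with $W=8,16,32,32,32$ in the five stages. This is the mode simulated in [2].
- **(M2) Exponential backoffs, with retransmissions.** Here $K$ is any positive integer. Backoffs are exponential, with means that may depend on the stage. The analysis in [2] also takes backoffs to be exponential.

## III. Analytical Model

The tree is rooted at the base station (BS), which sends no frames. Node $x$ has parent $r(x)$ and depth $h(x)$. Its route is $L_x=\{x,r(x),\dots\}$, without the BS. We assume the following.

- **(S1)** The frame length $T\ge100$ is fixed.
- **(S2)** Carrier sensing is described by a finite undirected graph $G$ of maximum degree $\Delta$ that contains the tree. We write $\Omega_x$ for the neighbours of $x$.
- **(S3)** A CCA fails exactly when a neighbour is sending at the instant it begins.
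- **(S4)** A frame from $x$ is received exactly when no other node of $\{r(x)\}\cup\Omega_{r(x)}$ sends during it. There is no noise and no capture.
- **(S5)** Buffers are infinite and initially empty. Nodes generate packets as independent Poisson processes of rates $\lambda_v$, with total $\Lambda$. Nodes with $\lambda_v>0$ are *sources*.

Simultaneous events are processed in this order: frames end, CCAs end, frames begin, CCAs begin.

The *loss probability* $p_v$ is the upper limit, as $t\to\infty$, of the expected number of packets generated at $v$ in $[0,t]$ and not delivered by $t$, divided by $\lambda_vt$. A growing backlog thus counts as loss, and no stability assumption is needed. The *loss rate* is $D=\sum_v\lambda_vp_v$. The BS receives at most one frame per $T$ symbols, so $\Lambda>1$ forces $D\ge0.99\Lambda$. We assume $\Lambda\le1$ from now on.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\Delta$ and the protocol parameters. Terms $o(t)$ may depend on the network.

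### A. The Conflict Coefficient, $\kappa$

A packet alone in the network makes one *visit* to each node of its route. A visit consists of a first-stage backoff $b$, a CCA, a turnaround and a frame, and lasts $b+20+T$. We call this sequence of visits a *free trajectory*. Visits to $x$ and $y$ *conflict* if one of the following holds:

1. $x=y$ and the visits overlap in time;
2. $x$ and $y$ are neighbours, and the CCA of one begins during the frame of the other;
3. the frames overlap, and one sender equals or neighbours the other's receiver.

Conflicting visits overlap in time and are within distance 2 in $G$.

Start independent free trajectories from $u$ at time $0$ and from $v$ at time $s$. Define
$$
\kappa(u,v)=\int_{-\infty}^{\infty}\mathbb P(\text{they have conflicting visits, both at depth}\ge2)\,ds .
$$
This is symmetric in $u$ and $v$. Let $m(u,v)$ be the number of nodes of depth at least 2 in $L_u\cap L_v$. Let $d(u,v)\ge1$ be the largest depth of a node on either route that is within distance 2 of the other route. Call the tree *$H$-layered* if the depths of neighbours in $G$ differ by at most $H$.

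**Lemma 1.**

(a) If $h(u)\ge2$, then $\kappa(r(u),v)\le\kappa(u,v)\le\kappa(r(u),v)+C$. Admitting visits at depth 1 in the definition increases $\kappa$ by at most $C$.

(b) Either $\kappa(u,v)=0$ or $\kappa(u,v)\ge T$. Also $\kappa(u,v)\ge c\sqrt{m(u,v)}$.

(c) Let $X_{u,v}$ be the integral defining $\kappa(u,v)$, conditioned on the backoffs of the trajectory from $u$. Then $\mathbb E X_{u,v}^2\le C_0\,\kappa(u,v)^2$ for a constant $C_0\ge1$.

(d) In an $H$-layered tree, $\kappa(u,v)\le C\sqrt{d(u,v)}$, where $C$ also depends on $H$.

*Proof.* (a) Removing the first visit leaves a shifted free trajectory from $r(u)$. A single visit can conflict with at most $\Delta^2+1$ visits of the other trajectory. Two visits overlap for a set of shifts $s$ whose measure is the sum of their durations. Both claims follow.

(b) If two nodes are placed so that one of the three conflicts is possible, that conflict occurs for a set of shifts of measure at least $T$.

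Next let $b_i,b_i'$ be the two packets' backoffs at the $m$ shared nodes. For a set of shifts of measure $|\sum_{i\le m}(b_i-b_i')|$, the packet that enters the shared part first leaves it last. The visits then overlap at some shared node. The sum has second moment at least $cm$ and fourth moment at most $Cm^2$, so its mean absolute value is at least $c\sqrt m$.

(c) Write $X=X_{u,v}$ and $\kappa=\kappa(u,v)$, and assume $\kappa>0$. Let $x_1,x_2,\dots$ be the nodes of $L_u$ of depth at least 2, in order, with backoffs $b_1,b_2,\dots$. Let $J_i$ be the set of shifts that give a conflict counted in $\kappa$ at the $i$th visit. Put
$$
X_i=\mathbb E\big[\,|J_1\cup\dots\cup J_i|\ \big|\ b_1,\dots,b_i\big],\qquad \delta_i=X_i-X_{i-1}\ge0,\qquad X_0=0 .
$$
The measure of $\bigcup_{l>i}J_l$ does not depend on $b_1,\dots,b_i$. So (a) gives $\mathbb E[X-X_i\mid b_1,\dots,b_i]\le\kappa$. Since $X^2=\sum_i\delta_i^2+2\sum_i\delta_i(X-X_i)$,
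$$
\mathbb EX^2\le\mathbb E\big[X\max_i\delta_i\big]+2\kappa^2 .
$$
Conflicts of the second and third kinds occupy a bounded set of shifts, so $\delta_i\le C+b_i\mathbf 1\{x_i\in L_v\}$. Hence $\mathbb E\max_i\delta_i^2\le C(1+m)\le C\kappa^2$, by (b). Cauchy–Schwarz now gives $\|X\|_2^2\le C\kappa\|X\|_2+2\kappa^2$, which proves (c).

(d) Let $\xi_k$ be the duration of the first packet's visit at depth $k$, and $\mu$ its mean. Put
$$
M=\max_{k\le\min(d,h(u))}|\xi_1+\dots+\xi_k-k\mu| ,
$$
and define $M'$ likewise for the second packet. By Doob's inequality both have mean at most $C\sqrt d$. If the first packet is delivered at time $\tau$, its visit at depth $k\le d$ lies in $\tau-k\mu+[-M,M+\mu]$. Conflicting visits have depths that are at most $d$ and differ by at most $2H$. A conflict therefore requires the delivery times to differ by at most $M+M'+(2H+1)\mu$. This confines $s$ to an interval of twice that length. ∎

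### B. The Loss Law

Define
$$
W_v=\sum_u\lambda_u\kappa(u,v),\qquad \mathcal E(\lambda)=\sum_{u,v}\lambda_u\lambda_v\kappa(u,v).
$$
Let $\Phi(\lambda)$ be the maximum of $\sum_{u,v}\lambda_u\lambda_v\omega(u,v)$ over symmetric functions $\omega$ on pairs of sources such that
$$
0\le\omega\le\kappa,\qquad \sum_v\lambda_v\omega(u,v)\le1\quad\text{for every source }u. \tag{1}
$$
If $W_v\le1$ for every source, then $\Phi=\mathcal E$.

**Theorem 1.** *Assume (S1)–(S5), mode (M1) or (M2), and $\Lambda\le1$. Then*
$$
p_v\le C(\Lambda+W_v)\quad\text{for every source }v,\qquad\qquad D\ge c\,\Phi(\lambda).
$$
*In particular, if every source has depth at least 2 and $W_v\le1$, then*
$$
c\,\mathcal E(\lambda)\le D\le C\,\mathcal E(\lambda).
$$

**Corollary 1.** *In the same model there is a constant $\varepsilon_0>0$ with the following property. Let $S$ be a non-empty set of nodes of depth at least 2, and let $\mathcal E_S$ be the minimum of $\mathcal E$ over probability vectors on $S$. For $0<\varepsilon\le\varepsilon_0$, the supremum of $\Lambda$ over rate vectors on $S$ with $D\le\varepsilon\Lambda$ lies between $c\varepsilon/\mathcal E_S$ and $C\varepsilon/\mathcal E_S$. The same holds if we require $p_v\le\varepsilon$ for every source.*

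The next three subsections prove these statements.

### C. The Number of Irregular Services, $I_y$

A service is *regular* if the packet found the node empty, its first CCA succeeds, and its first frame is received. An irregular service is counted at its start if the packet had to wait, and otherwise at its first failure.

Fix $t$. Let $I_y$ be the expected number of irregular services counted at $y$ by time $t$. Let $e_y$ be the expected number of packets that, at time $t$, have been discarded at $y$ or are still held there. Let $\bar e_y$ be the sum of $e_z$ over $y$, its parent and its children.

**Lemma 2.** *If $h(y)\ge2$, then $I_y\le C\bar e_y+o(t)$.*

*Proof.* Put $z=r(y)$, which is not the BS. Call a count, or an amount of time, *charged* if its expectation over $[0,t]$ is at most $C\bar e_y+o(t)$. A discard is *local* if it occurs at $y$, at $z$ or at a child of $y$. We use the history in which each backoff is revealed only as it elapses.

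Consider a sequence of stopping times, with at most $C$ in any unit interval. Suppose each is followed within $C$ symbols by a local discard, with conditional probability at least $c$. Then their number is charged, because each discard follows boundedly many of them, and only boundedly many local discards occur in $(t,t+C]$. Integrating over time shows in the same way that the time spent in states from which this happens is charged.

A node is *contending* if it is in a backoff or in a failed CCA. It *hurries* if its current backoff, if any, ends within 20 symbols, and the later backoffs of the attempt last at most one symbol each. In both modes this has conditional probability at least $c$, independently for different nodes. In (M1) the reason is that a running backoff ends at the next slot boundary with probability at least $1/32$. A hurrying node begins all remaining CCAs of its attempt within 56 symbols.

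**1) Endangered services.** Call a service at $y$ *endangered* if, at some moment, $y$ is contending while a neighbour's frame has more than 60 symbols left. If $y$ hurries from the first such moment, it discards the packet. So the number of endangered services is charged.

**2) Waiting.** The service of a packet that waited starts at a time $\sigma$ when another service at $y$ ends. Such times are at least 40 symbols apart. Those at which the earlier packet is discarded are charged.

Otherwise $z$ has just received a frame from $y$. Then $z$ is contending: it holds a packet, it sent nothing during that frame, and any CCA it began during the frame failed. With probability at least $c$, the following all happen: $z$ hurries, the first backoff of $y$ lies in $[60,61]$, and the next four backoffs of $y$ last at most one symbol each.

If $z$ is already in its fifth failed CCA, it discards. If not, its next CCA begins by $\sigma+20$, and there are two cases.

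- The CCA fails. The blocking frame began at or after $\sigma$, since otherwise it would have destroyed the reception. It covers all remaining CCAs of $z$, and $z$ discards.
- The CCA succeeds. Then $z$ sends throughout $[\sigma+40,\sigma+120)$. All five CCAs of $y$ begin in $[\sigma+60,\sigma+97]$, and $y$ discards.

So these services are charged. Adding the packets still held at $y$, the number of packets that find $y$ non-empty is charged too.

**3) Failure of the first CCA.** Suppose a packet finds $y$ empty and its first CCA is blocked by a frame of $j\in\Omega_y$. If that frame began after the packet arrived, the service is endangered. Otherwise the frame was in progress when the packet arrived. The packet cannot have come by radio, because its incoming frame would have collided. So it was generated at $y$ during a frame of $j$.

Packets are generated at constant intensity $\lambda_y$. The expected number generated during frames of $j$ is therefore at most $T/20$ times the expected number generated during the first 20 symbols of those frames. Each of the latter packets either finds $y$ non-empty or starts an endangered service. By Steps 1 and 2 their number is charged. Summing over $j$ completes this step.

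**4) Collision of the first frame.** In (M1) a collision is itself a discard, and the proof is complete.

In (M2), a node in backoff begins a CCA at an intensity between two positive constants. Hence, if the time spent in a set of states is charged, so is the number of CCAs that a given node begins from those states. Suppose the first frame of $y$ collides with a frame of $j\in\{z\}\cup\Omega_z$, where $j\neq y$. Let $s_y$ and $s_j$ be the starting times of the two successful CCAs, so that $|s_y-s_j|<T$. A frame of $j$ overlaps at most two frames of $y$.

*Case $j=z$.* The nodes hear each other, so $|s_y-s_z|<20$. Just before the later CCA, one node is in backoff and the other is about to send. From any such state, with probability at least $c$, the former stays in backoff until the frame begins and then hurries. This gives a local discard, so these collisions are charged.

*Case $j\ne z$.* Let $A_j$ be the set of states in which $j$ is in backoff and there is a packet at $y$ or at a child $w\ne j$ of $y$. From such a state consider the following schedule, during which no node within distance 3 of $y$ begins any other CCA.

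1. Wait $T+20$ symbols, so that all nearby CCAs and frames end. Unless a local discard has occurred, there is now a packet at $w$, $y$ or $z$.
2. As needed, let $w$ and then $y$ each begin a CCA within one symbol and send. These frames are received, and $z$ is left in backoff.
3. Let $j$ begin a CCA within one symbol, and let $z$ hurry once the frame of $j$ begins. Then $z$ discards.

The schedule has bounded length and involves boundedly many nodes, so it has probability at least $c$. Thus the time spent in $A_j$ is charged, and so is the number of CCAs that $j$ begins from $A_j$.

Return to the collision. If the packet reached $y$ before $s_j$, it was still there at $s_j$. If it came by radio during $(s_j,s_y]$, then a child of $y$ was already sending it just before $s_j$, and this child is not $j$. In both situations $j$ began its CCA from $A_j$.

The only other possibility is that the packet was generated at $y$ within $T$ symbols after a CCA of $j$. The expected number of such packets is at most
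$$
C\lambda_y\int_0^t\mathbb P(j\text{ is in backoff at }s)\,ds .
$$
If $j$ is in backoff at $s$, then with probability at least $c\lambda_y$ it stays there for one more symbol while $y$ generates a packet. The state at $s+1$ is then in $A_j$. So the displayed quantity is at most $C$ times the expected time spent in $A_j$ up to $t+1$, and these collisions are charged as well. Summing over $j$ finishes the proof. ∎

### D. Loss Probability of Each Source, $p_v$

Add a *probe* packet, generated at $v$ at time $s$, with independent backoffs. Call the original system the *background*. By the Mecke formula [14], the expected number of packets of $v$ undelivered at $t$ equals $\lambda_v\int_0^t\mathbb P(\text{probe undelivered at }t)\,ds$.

Apply the three conflict conditions to the probe's free visits and the background services, including all CCAs and frames of those services. Suppose there is no conflict. By induction over events, the probe then follows its free trajectory and leaves the background unchanged. Up to $o(t)$, it therefore suffices to bound the expected measure of the set of $s$ for which a conflict occurs before $t$.

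We cover the background by pieces of two kinds.

- A *run* starts when a packet is generated, when it begins service after waiting, and when it reaches a node after an irregular service. The run is the whole free trajectory from that node and time, built from the packet's first backoff variable at each remaining node. It continues to the BS whatever happens to the packet.
- A *tail* is the part of a service after its first failure, that is, after its first failed CCA begins or its first collided frame ends.

Up to its first failure, every service coincides with a visit of a run. So every conflict of the probe is with a run or a tail.

Put $\kappa^+=1+\kappa$. A run starts at a stopping time at which its backoffs are unrevealed. By Lemma 1(a), a run from $y$ contributes an expected measure of at most $C\kappa^+(y,v)$. A tail has conditional expected duration at most $C$ and can conflict with at most $\Delta^2+1$ visits of the probe, so it contributes at most $C$. Each irregular service at $y$ creates at most one tail, one run from $y$ and one run from $r(y)$. The total is at most
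$$
C\sum_y(\lambda_yt+I_y)\,\kappa^+(y,v). \tag{2}
$$

At depth 1 we have $\kappa^+=1$, and the $I_y$ sum to at most $\Lambda t$. By Lemma 1(a), $\kappa^+(\cdot,v)$ changes by a bounded factor along a tree link. Lemma 2 therefore gives
$$
\sum_{h(y)\ge2}I_y\,\kappa^+(y,v)\le C\sum_ze_z\,\kappa^+(z,v)+o(t).
$$
A packet generated at $u$ is counted in at most one $e_z$. That node $z$ lies on $L_u$, so $\kappa^+(z,v)\le\kappa^+(u,v)$. Hence
$$
\sum_ze_z\,\kappa^+(z,v)\le t\sum_u\lambda_u\kappa^+(u,v)=t(\Lambda+W_v).
$$
Substituting in (2) and dividing by $t$ proves $p_v\le C(\Lambda+W_v)$.

### E. Total Loss Rate, $D$

Give each packet generated in $[0,t]$ the free trajectory built from its generation time and its first backoff variables. Join two packets by an edge if these trajectories have conflicting visits, both at depth at least 2.

Call a packet *clean* if it is delivered by $t$ and all its services at depth at least 2 are regular. A clean packet follows its free trajectory at those depths, so no edge joins two clean packets. The size of any matching is thus at most the number of packets that are not clean. By Lemma 2, the expectation of this number is at most
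$$
\sum_ye_y+\sum_{h(y)\ge2}I_y\le C\sum_ye_y+o(t)\le CDt+o(t). \tag{3}
$$

Let $\omega$ attain $\Phi$, and put $\eta=1/(4C_0)$. Retain each edge between packets of $u$ and $v$ independently, with probability $\eta\,\omega(u,v)/\kappa(u,v)$. By the multivariate Mecke formula, the expected number of retained edges is $\eta\Phi t/2-o(t)$.

Next count the ordered triples $(P,Q,Q')$ of distinct packets for which $PQ$ and $PQ'$ are both retained. Lemma 1(c) and Cauchy–Schwarz give $\mathbb E[X_{u,v}X_{u,w}]\le C_0\kappa(u,v)\kappa(u,w)$. Conditioning on the trajectory of $P$ and using (1), the expected number of triples is at most
$$
C_0\eta^2t\sum_u\lambda_u\Big(\sum_v\lambda_v\omega(u,v)\Big)^2\le C_0\eta^2\Phi t=\frac{\eta\Phi t}4 .
$$
The retained edges that touch no other retained edge form a matching. Its expected size is at least $\eta\Phi t/4-o(t)$. With (3) this gives $D\ge c\Phi$.

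Finally, suppose all sources have depth at least 2. There are at most $\Delta^2$ nodes at depth 2, and two sources routed through the same one have $\kappa\ge T$. Cauchy–Schwarz gives
$$
\mathcal E(\lambda)\ge T\Lambda^2/\Delta^2. \tag{4}
$$
So $D\le C(\Lambda^2+\mathcal E)\le C\mathcal E$. This completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* Let $\pi$ attain $\mathcal E_S$. The first-order conditions give $\sum_u\pi_u\kappa(u,v)=\mathcal E_S$ whenever $\pi_v>0$. For $\lambda=\Lambda\pi$, Theorem 1 and (4) yield $p_v\le C\Lambda\mathcal E_S$ for every source. Thus $\Lambda=c\varepsilon/\mathcal E_S$ meets the target.

Conversely, let $D\le\varepsilon\Lambda$. Then $\Phi\le C\varepsilon\Lambda\le\Lambda/2$ if $\varepsilon_0$ is small. Let $\omega$ attain $\Phi$. The sources for which the sum in (1) equals 1 have total rate at most $\Phi$. The others have total rate at least $\Lambda/2$. Between any two of those others $\omega=\kappa$, since otherwise $\omega$ could be increased. Therefore $(\Lambda/2)^2\mathcal E_S\le\Phi\le C\varepsilon\Lambda$. ∎

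### F. Evaluation from the Geometry of the Tree

Give the link leaving a node at depth $k\ge2$ the resistance
$$
\rho_k=\sqrt{k-1}-\sqrt{k-2},
$$
which is of order $k^{-1/2}$, and put $\rho_1=0$. Regard the offered traffic $F_x=\sum_{u:\,x\in L_u}\lambda_u$ as a current. With the BS grounded, the voltage at $v$ is
$$
U_v=\sum_{x\in L_v}\rho_{h(x)}F_x=\sum_u\lambda_u\sqrt{m(u,v)} .
$$

**Theorem 2.** *Under the assumptions of Theorem 1:*

*(a) $D\ge c\sum_v\lambda_v\min\{1,U_v\}$.*

*(b) Let $S'$ be a set of sources, all of depth at least $k_0\ge2$, with total rate $\Lambda'$. Let $N_k$ be the number of nodes at depth $k$ on their routes, and put $Z=\sum_{k=2}^{k_0}\rho_k/N_k$. Then $D\ge c\Lambda'\min\{1,\Lambda'Z\}$.*

*(c) In an $H$-layered tree, $p_v\le C\sum_u\lambda_u\sqrt{d(u,v)}$, where $C$ also depends on $H$.*

*Proof.* (a) Choose $\varphi_x\in[0,1]$ with
$$
\varphi_x\rho_{h(x)}F_x=\min\{1,U_x\}-\min\{1,U_{r(x)}\}.
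$$
Set $\omega(u,v)=c_1\sum_{x\in L_u\cap L_v}\varphi_x\rho_{h(x)}$. For a small constant $c_1\le1$, Lemma 1(b) gives $\omega\le\kappa$. By telescoping, $\sum_v\lambda_v\omega(u,v)=c_1\min\{1,U_u\}$. So $\omega$ satisfies (1), and Theorem 1 applies.

(b) Pick $v\in S'$ with probability $\lambda_v/\Lambda'$. Let $f_k$ be the fraction of $\Lambda'$ routed through the node of $L_v$ at depth $k$. Then $\mathbb E[1/f_k]=N_k$ and $U_v\ge\Lambda'\sum_k\rho_kf_k$. By Cauchy–Schwarz,
$$
Z^2\le\Big(\sum_k\rho_kf_k\Big)\Big(\sum_k\frac{\rho_k}{N_k^2f_k}\Big).
$$
It follows that $\mathbb E[1/U_v]\le1/(\Lambda'Z)$. Since $\min\{1,U\}\ge(1+1/U)^{-1}$, Jensen's inequality gives $\mathbb E\min\{1,U_v\}\ge\frac12\min\{1,\Lambda'Z\}$. Now use (a).

(c) Combine Theorem 1 with Lemma 1(d), recalling that $d\ge1$. ∎

For example, one source at the end of a layered line of $h\ge2$ hops has loss of order $\min\{1,\lambda\sqrt h\}$. At light load, the per-hop equations of [2] give order $\lambda h$ without retransmissions and $\lambda^4h$ with three. Decoupling can therefore err in either direction.

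## IV. Results for Planar Networks

Place nodes at the points $(x,y)\in\{0,\dots,2R\}^2$, with the BS at the origin. Links join lattice neighbours. Nodes within a fixed Euclidean distance $a\ge1$ are adjacent in $G$, and constants may now depend on $a$. The $n=(R+1)^2$ nodes of $[R,2R]^2$ are sources, each of rate $\Lambda/n$. The other nodes are relays.

In a minimum-hop tree every parent lies one step left or one step down. The depth is $x+y$, so every such tree is $\sqrt2a$-layered. We compare four of them.

- **Splitting tree.** For $2^i\le k<2^{i+1}$, a node $(x,y)$ at depth $k+1$ steps down if $x\le2(k-2^i)$, and left otherwise.
- **Uniform-route tree.** Independently, each node steps left with probability $x/(x+y)$. Every route is then uniform among minimum-hop routes.
- **Best-score tree.** Nodes have independent unit exponential scores, representing for instance residual energy. Each node uses the minimum-hop route of largest total score.
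- **Coin-toss tree.** Each node off the axes picks its parent by an independent fair coin.

For a given tree let $\Lambda^*=\sup\{\Lambda:D\le\varepsilon\Lambda\}$.

**Theorem 3.** *Assume (S1)–(S5) and mode (M1) or (M2), and let $\varepsilon>0$ be below a suitable constant. Every minimum-hop tree satisfies $c\varepsilon n^{-1/4}\le\Lambda^*\le C\varepsilon$. The four trees have the following orders.*

| Tree | Order of $\Lambda^*$ |
|---|---|
| splitting | $\varepsilon$ |
| uniform-route | $\varepsilon/\log n$ |
| best-score | $\varepsilon\,n^{-1/12}$ |
| coin-toss | $\varepsilon\,n^{-1/4}$ |

*For the random trees this means that, given $\zeta>0$, matching upper and lower bounds hold with probability at least $1-\zeta$ for all large $n$, with constants depending on $\zeta$. In the splitting tree, every source has $p_v\le C\Lambda$.*

The exponents have a simple explanation. If routes wander sideways by $k^\xi$ at depth $k$, about $k^{1-\xi}$ branches carry the traffic there. Then $Z$ behaves like $\sum_kk^{\xi-3/2}$, which is bounded only for $\xi<1/2$.

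### A. Reduction to Route Geometry

Let $q_k$ be the fraction of ordered pairs of sources with $d(u,v)\ge k$. Theorem 2(c) gives $D\le C\Lambda^2\sum_kq_k/\sqrt k$. Apply Theorem 2(b) to any set $S'$ of at least $n/16$ sources. For small $\varepsilon$ we obtain
$$
\frac{c\,\varepsilon}{\sum_{k\le4R}q_k/\sqrt k}\le\Lambda^*\le\frac{C\varepsilon}{Z}. \tag{5}
$$
Since $q_k\le1$ and $Z\ge\rho_2/N_2\ge1/3$, this proves the bounds for all minimum-hop trees. We take $S'$ to be all sources unless stated otherwise.

Let $x_u(j)$ be the first coordinate of the route of $u$ at depth $j$. Nodes within distance 2 in $G$ differ by at most $2a$ in that coordinate and by at most $3a$ in depth. Hence
$$
d(u,v)\ge k\ge6a\quad\Longrightarrow\quad|x_u(j)-x_v(j)|\le5a\ \text{ for some }j\ge k/2. \tag{6}
$$
Define the direction of $u$ and the wandering of its route by
$$
\theta_u=\frac{x_u(h(u))}{h(u)},\qquad w_u(k)=\max_{k\le j\le h(u)}\Big|\frac{x_u(j)}j-\theta_u\Big|,
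$$
where an empty maximum is zero. Sources have $\theta_u\in[1/3,2/3]$. Let $\bar w(k)$ be the average of $w_u(k)$ over sources.

By (6), $d(u,v)\ge k\ge6a$ implies
$$
|\theta_u-\theta_v|\le2\max\{w_u(k/2),w_v(k/2)\}+10a/k .
$$
The fraction of sources with direction in an interval of length $\delta$ is at most $C(\delta+1/R)$. Therefore, for $1\le k\le4R$,
$$
q_k\le C\big(\bar w(k/2)+1/k\big). \tag{7}
$$

Call a node *central* if $x/(x+y)\in[1/4,3/4]$. For $k\le R$, let $B_k$ be the event that all source routes are central at depth $2k$. At depth $\min\{h(u),3R\}$, the route of a source $u$ is in $[R,2R]^2$. It thus lies between the routes of the corner sources $(R,2R)$ and $(2R,R)$. It stays between them at smaller depths, because routes merge when they meet. So
$$
B_k\text{ holds whenever both corner sources have }w_u(2k)\le1/12. \tag{8}
$$

### B. The Splitting Tree

Index the nodes at each depth by $x$. Between depths $2^i+l$ and $2^i+l+1$, where $0\le l<2^i$, node $2l$ has two children and every other node has at most one. Node $2l$ is the descendant of node $l$ at depth $2^i$, because nodes $0,\dots,l-1$ have already split. Thus each node at depth $2^i$ splits at most once before depth $2^{i+1}$.

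It follows that a node at depth $k$ has at most $4h/k$ descendants at depth $h$. It therefore carries at most a fraction $C/k$ of the sources.

Passing to parents never increases a difference of indices. By (6), $d(u,v)\ge k\ge6a$ forces the route of $u$ through one of boundedly many nodes at depth $\lceil k/2\rceil$. For each $v$, the fraction of such sources $u$ is at most $C/k$. Theorem 2(c) gives
$$
p_v\le C\Lambda\sum_kk^{-3/2}\le C\Lambda ,
$$
and so $\Lambda^*\ge c\varepsilon$.

### C. The Uniform-Route Tree

As $j$ decreases, $x_u(j)/j$ is a martingale. The step from $j$ to $j-1$ has variance at most $(j-1)^{-2}$. Doob's inequality gives $\mathbb E\,w_u(k)\le C/\sqrt k$ for every node $u$. By (7), $\mathbb E\sum_kq_k/\sqrt k\le C\log R$. Markov's inequality and (5) give the lower bound on $\Lambda^*$.

For the upper bound we show that $\mathbb EN_k\le C\sqrt k$ for $2\le k\le R$. Follow two consecutive central nodes at depth $2k$ towards the BS. Suppose their routes are at $x$ and $x+g$ at depth $j$, with $g>0$. They step left independently, with probabilities $x/j$ and $(x+g)/j$. So the gap $g$ is a supermartingale with steps in $\{-1,0,1\}$. While $x/j\in[1/8,7/8]$, it moves with probability at least $1/8$.

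Put $\ell=\lceil\sqrt k\rceil$. Stop when $g\in\{0,\ell\}$, when $x/j$ leaves $[1/8,7/8]$, or after $k$ steps.

- The gap reaches $\ell$ with probability at most $1/\ell$.
- The ratio leaves its interval with probability at most $C/\sqrt k$, by the bound on $w$.
- Before stopping, $g(2\ell-g)$ has drift at most $-1/8$. The mean stopping time is thus at most $16\ell$, and all $k$ steps are used with probability at most $16\ell/k$.

Hence the two routes are still distinct at depth $k$ with probability at most $C/\sqrt k$.

On $B_k$, the number $N_k$ is at most one more than the number of consecutive central pairs that have not merged. By (8), $B_k$ fails with probability at most $C/\sqrt k$, and always $N_k\le k+1$. This gives $\mathbb EN_k\le C\sqrt k$.

With $k_0=R$, Cauchy–Schwarz gives
$$
Z\ \ge\ \Big(\sum_{k=2}^R\frac{\rho_k}{\sqrt k}\Big)^2\Big/\sum_{k=2}^R\frac{\rho_kN_k}{k}.
$$
The numerator is of order $\log^2R$, and the denominator has mean at most $C\log R$. So $Z\ge c\zeta\log R$ with probability at least $1-\zeta/2$, and (5) applies.

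### D. The Best-Score Tree

These routes are the geodesics of exponential last passage percolation. Extend the scores to the whole lattice. Geodesics are almost surely unique, so two geodesics from the origin never meet again after separating. We use two known estimates.

**(F1)** [15, Proposition 1.5(ii)]. For $\theta\in[1/4,3/4]$, let $\Gamma_\theta(j)$ be the first coordinate, at depth $j$, of the almost surely unique semi-infinite geodesic from the origin in direction $(\theta,1-\theta)$. For all $J,\ell>0$,
$$
\mathbb P\Big(\max_{j\le J}|\Gamma_\theta(j)-\theta j|\ge\ell J^{2/3}\Big)\le Ce^{-c\ell^3}.
$$

**(F2)** [15, Proposition 1.6], which extends a result of [16], specialised to geodesics with a common starting point. Take at most $R^{2/3}$ consecutive central nodes at depth $2R$. Let $M$ be the number of distinct nodes at depth $\lfloor R/3\rfloor$ on their routes. There is a constant $\ell_0$ such that, for large $R$ and $\ell_0\le\ell<R^{0.01}$,
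$$
\mathbb P(M\ge\ell)\le Ce^{-c\ell^{1/128}}.
$$

Summing (F1) over $J=2k,4k,8k,\dots$ gives
$$
\mathbb P\big(|\Gamma_\theta(j)/j-\theta|\ge\delta\text{ for some }j\ge k\big)\le Ce^{-c\delta^3k}.
$$
For a source $u$ with $h(u)\ge k$, apply this with $\theta=\theta_u\pm\delta$, where $\delta\le1/12$. Outside the two exceptional events, $u$ lies between the two semi-infinite geodesics, and so does its route. Thus
$$
\mathbb P\big(w_u(k)>2\delta\big)\le Ce^{-c\delta^3k}. \tag{9}
$$
Since $w_u\le1$, integration gives $\mathbb E\,w_u(k)\le Ck^{-1/3}$. By (7), $\mathbb E\sum_kq_k/\sqrt k\le CR^{1/6}$. Markov's inequality and (5) give the lower bound, as $R^{1/6}$ is of order $n^{1/12}$.

Since $M\le R^{2/3}$, (F2) implies $\mathbb EM\le C$. Cover the central nodes at depth $2R$ by at most $CR^{1/3}$ such groups. Then $\mathbb E[N_{\lfloor R/3\rfloor}\mathbf 1_{B_R}]\le CR^{1/3}$. By (8) and (9), $\mathbb P(B_R)\to1$. The numbers $N_k$ are non-decreasing for $k\le 2R$. With $k_0=\lfloor R/3\rfloor$ and probability at least $1-\zeta/2$, we therefore have
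$$
Z\ge\frac{\sqrt{k_0-1}}{N_{k_0}}\ge c\,\zeta R^{1/6}.
$$
Now (5) gives the upper bound.

### E. The Coin-Toss Tree

At least $n/8$ sources have $x-y\ge R/2$. In fair coin tossing, the number of left steps before the $y$th down step has mean $y$ and variance $2y\le4R$. By Chebyshev's inequality, the route of such a source reaches the horizontal axis at a coordinate of at least $R/4$, except with probability at most $64/R$.

With probability tending to one, at least $n/16$ sources do so. Take these as $S'$. Then $N_k=1$ for $k\le R/4$, so $Z\ge c\sqrt R$ and $\Lambda^*\le C\varepsilon n^{-1/4}$. The matching lower bound holds for every minimum-hop tree. This completes the proof of Theorem 3. ∎

## V. Conclusion

In both modes, the traffic that a bounded-degree CSMA/CA tree can carry at small loss is determined, up to constants, by conflicts between pairs of lone packets. In a large network with spatial reuse, hop counts do not determine this traffic. What matters is how far from the sink the routes come together. On the grid, a tree that keeps routes apart supports a total rate independent of the network size, whereas choosing the best-scoring minimum-hop route costs a factor of order $n^{1/12}$.

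The constants from Lemma 2 are far from sharp, so the results give orders of magnitude and not numerical predictions. The lower bounds concern total loss and not the loss of each source. Noisy links are not treated. Nor is the combination of the standard's bounded windows with retransmissions, since Step 4 of Lemma 2 needs a backoff that can outlast several frames.
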